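\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Variance-Dependent Best-of-Both-Worlds Bandit Algorithm\\
with Minimax-Optimal Data-Dependent Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandit algorithms that exploit low variance in stochastic environments and remain robust to adversaries. \citet{ith22} combined a gap-variance-dependent stochastic bound with adversarial regret $O(\sqrt{K\min\{L^*,T-L^*,Q_\infty\}\log T}+K\log T)$, where $L^*$ is the loss of the best arm and $Q_\infty$ is the variation of the losses. We remove the logarithm under the square root, which gives the minimax rate for all three quantities at once. They are special cases of a single bound, which holds against adaptive adversaries without prior knowledge. For the same algorithm, the coefficient of $\sum_i(\sigma_i^2/\Delta_i)\log T$ in the stochastic bound drops from $4$ to $3(1+\epsilon)$. Corruption of level $C$ adds only $O(\sqrt{CH})$, where $H$ depends on the gaps and variances but not on $T$. The main tool is the drift of the logarithm of each arm's estimated deficit, which controls the stability term directly.
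\end{abstract}

\section{Introduction}
The multi-armed bandit (MAB) problem is played over $T$ rounds with $K$ arms. In round $t$, a loss vector $\ell(t)\in[0,1]^K$ is fixed and hidden. The player selects $I(t)\in[K]$ and sees the single entry $\ell_{I(t)}(t)$. The regret is
\[
R(T)=\E\sum_{t=1}^T\ell_{I(t)}(t)-L^*,\qquad
L^*=\min_{i\in[K]}\E\sum_{t=1}^T\ell_i(t).
\]

When the losses are i.i.d., the regret is governed by the gap $\Delta_i$ and the variance $\sigma_i^2$ of each arm. UCB-V \citep{ams07} attains $O(\sum_{i:\Delta_i>0}(\sigma_i^2/\Delta_i+1)\log T)$. When they are adversarial, the minimax regret is $\Theta(\sqrt{KT})$ \citep{auer02,ab10}. Smaller regret is possible if $L^*$ is small, if $T-L^*$ is small, or if the variation
\[
Q_\infty=\min_{m^*\in[0,1]^K}\E\sum_{t=1}^T\|\ell(t)-m^*\|_\infty^2
\]
is small. Best-of-both-worlds (BOBW) algorithms \citep{bs12,zs21} handle both kinds of environment without being told which one they face.

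\citet{ith22} gave the first BOBW algorithm that adapts to the variances. Suppose that the optimal arm $i^*$ is unique, and write $\rho_i=\sigma_i^2/\Delta_i$ for $i\ne i^*$. For a parameter $\epsilon'\in(0,1/2]$ and a constant $c=O(\log^2(1/\epsilon'))$, their Theorem~1 bounds the stochastic regret by
\begin{equation}\label{eq:old-sto}
\mathcal R=\Big(2(1+\epsilon')+\sum_{i\ne i^*}\max\{4\rho_i+c\log(1+\rho_i),\,2(1+\epsilon')\}\Big)\log T+o(\log T).
\end{equation}
It gives $\mathcal R+O(\sqrt{C\mathcal R})$ under corruption of level $C$, and against adversaries it gives
\begin{equation}\label{eq:old-adv}
R(T)\le2\sqrt{K\min\{L^*,T-L^*,Q_\infty\}\log T}+O(K\log T).
\end{equation}

Both square roots contain a factor $\log T$ that is absent from the lower bounds. This factor is tied to the method of proof. The bound \eqref{eq:old-adv} is derived from an inequality in the squared prediction errors of the \emph{played} arms, and no algorithm satisfies that inequality without the logarithm (Proposition~\ref{prop:lower}(d)). \citet{zhang26} recently removed the logarithm for $L^*$, but that result does not cover $T-L^*$, $Q_\infty$, or the variances.

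\subsection{Contribution of This Work}
We remove the logarithm from both square roots and also reduce the leading constant in \eqref{eq:old-sto}. Let $i^\circ$ be an arm attaining $L^*$, and let $\E_t$ denote expectation given the history before round $t$. For $\lambda\in\mathbb R$, define
\begin{equation}\label{eq:Q}
Q(\lambda)=\min_{m^*\in[0,1]^K}\E\sum_{t=1}^T\max_{i\in[K]}
\E_t\Big[(\ell_i(t)-m_i^*)^2-\lambda\big(\ell_i(t)-\ell_{i^\circ}(t)\big)\Big]\ \ge0 .
\end{equation}
Clearly $Q(0)\le Q_\infty$. The choices $m^*=0$ and $m^*=\one$ give $Q(1)\le L^*$ and $Q(-1)\le T-L^*$.

Our algorithm takes only $K$ and a number $\epsilon\in(0,1]$ as input. In its regret bounds, $O(\cdot)$ hides constants that depend on $\epsilon$ alone.

\begin{theorem}\label{thm:main}
Let $T\ge K\ge2$. In a stochastic environment with a unique optimal arm $i^*$ and corruption level $C\ge0$, the algorithm of Section~\ref{sec:alg} satisfies
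\begin{equation}\label{eq:sto}
R(T)\le\bigg((1+\epsilon)\Big(\frac{3K}2+3\sum_{i\ne i^*}\rho_i\Big)
+c_0\sum_{i\ne i^*}\min\{1,\rho_i\}\bigg)\log T+O\big(H+\sqrt{CH}\big),
\end{equation}
where $c_0=O(1)$ and, with $\sigma_{\max}=\max_i\sigma_i$,
\begin{equation}\label{eq:H}
H=K+\sum_{i\ne i^*}\rho_i+\min\bigg\{\sqrt K\max_{i\ne i^*}\frac{\sigma_i^2+\sigma_{i^*}^2}{\Delta_i},\ 
\sum_{i\ne i^*}\frac{\sigma_{\max}^2}{\Delta_i}\bigg\}.
\end{equation}
In every adversarial environment and for every $\lambda\in\mathbb R$, it satisfies
\begin{equation}\label{eq:adv}
R(T)=O\Big(\sqrt{KQ(\lambda)}+(1+|\lambda|)K\log\frac{2T}K\Big).
\end{equation}
In particular, $R(T)=O(\sqrt{KT})$ and
\begin{equation}\label{eq:adv3}
R(T)=O\Big(\sqrt{K\min\{L^*,\,T-L^*,\,Q_\infty\}}+K\log\frac{2T}K\Big).
\end{equation}
\end{theorem}

\begin{table}[t]
\centering\small
\caption{BOBW regret bounds, with $V=\min\{L^*,T-L^*,Q_\infty\}$. The adversarial column omits constant factors and additive terms of order at most $K\log T$. The exponent $\alpha\in(0,1)$ is a fixed parameter.}
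\label{tab}
\begin{tabular}{lll}
\toprule
& Stochastic (main coefficient of $\log T$) & Adversarial\\
\midrule
\citet{zs21} & $\sum_i1/\Delta_i$ & $\sqrt{KT}$\\
\citet{ith22} & $4\sum_i\sigma_i^2/\Delta_i$ & $\sqrt{KV\log T}$\\
\citet{nikm25} & $O(\sum_i1/\Delta_i)$ & $\min\{\sqrt{KV\log T},\sqrt{K^{1+\alpha}T}\}$\\
\citet{zhang26} & $O(\sum_i1/\Delta_i)$ & $\sqrt{KL^*}$\\
Theorem~\ref{thm:main} & $3(1+\epsilon)\sum_i\sigma_i^2/\Delta_i$ & $\sqrt{KV}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the theorem with earlier results. Each of the three square-root rates in \eqref{eq:adv3} is minimax optimal, and an additive term of order $K\log T$ is unavoidable when $Q_\infty=0$ (Section~\ref{sec:lower}). The bound \eqref{eq:adv} can be much smaller than \eqref{eq:adv3}. For example, if one arm always has loss $1/2$ and the others vary arbitrarily in $[1/2,1]$, then $Q(1)=0$, while $L^*$, $T-L^*$ and $Q_\infty$ can all be linear in $T$.

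The quantity $H$ is always $O(\sum_{i\ne i^*}1/\Delta_i)$. It has the order of $K+\sum_i\rho_i$ whenever no single ratio $(\sigma_i^2+\sigma_{i^*}^2)/\Delta_i$ exceeds a $K^{-1/2}$ fraction of that sum. For equal gaps and equal variances, the term $\sqrt{CH}$ is optimal in all its parameters.

\begin{remark}
The bound \eqref{eq:sto} implies one of the form \eqref{eq:old-sto} for all $\rho_i$, not only for large ones. Take $\epsilon=1/4$. The optimal arm contributes $15/8$ to the coefficient of $\log T$, and arm $i\ne i^*$ contributes $15/8+15\rho_i/4+c_0\min\{1,\rho_i\}$. This is at most $2$ if $\rho_i\le\rho_0:=1/(32+8c_0)$. Otherwise it is at most $4\rho_i+c\log(1+\rho_i)$ with the absolute constant $c=(2+c_0)/\log(1+\rho_0)$. We have not optimized $c_0$ or the constants in $O(\cdot)$, and they are larger than the numerical constants reported by \citet{ith22}.
\end{remark}

\subsection{Related Work}
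Data-dependent BOBW bounds were developed by \citet{wl18}, \citet{ito21a} and \citet{ith22}. \citet{pl19} and \citet{nikm25} combined data-dependent bounds with a worst-case rate of $\sqrt T$, but their bounds in $L^*$ keep a logarithmic factor. \citet{zhang26} proved $O(\sqrt{KL^*}+K)$, whose additive term is smaller than ours. Bounds in the gain $T-L^*$ for suitably tuned algorithms go back to \citet{auer02} and \citet{ab10}. Bounds in the $\ell_2$ variation \citep{bcl18,nikm25} are not comparable with ours.

For corrupted environments, \citet{ms21} refined the logarithm in the corruption term of Tsallis-INF, and \citet{ito21b} proved a lower bound of order $\sqrt{CK/\Delta}$. A corruption term free of $T$ is not in itself new: \citet{zt26} obtain $O(\log T+\sqrt C)$ on fixed linear bandit instances with a deterministic budget. Our term depends explicitly on the variances, and $C$ need only bound the expected corruption. \citet{jz26} attain the constant of \citet{lr85} for Gaussian arms, with a cost linear in $C$ for the regret measured before corruption. They bound the cost of exploration by the logarithm of an evidence process, which is similar in spirit to our Lemma~\ref{lem:log}.

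Several ingredients of our algorithm are borrowed.
\begin{itemize}
\item Inverse-square weights come from INF and Tsallis-INF \citep{ab10,zs21}. Inverse-linear weights correspond to the log-barrier, which is used as a stabilizer by \citet{bcl18} and \citet{pl19}.
\item Normalizing the gradient of a regret potential is classical \citep{cl06}. Loss predictions follow \citet{rs13}, and \citet{whl16} incorporated them into such forecasters by a scalar fixed point.
\item Arm-wise scales driven by prediction errors follow \citet{ith22}. Increasing a scale in step with the stability term is the stability-penalty matching principle \citep{ith24,nikm25}.
\item The predictions are updated by the Widrow--Hoff rule, analyzed as in \citet{clw96}.
\end{itemize}
The last step of our stochastic analysis is a self-bounding argument \citep{wl18,zs21}.

\section{Problem Setup}
Let $\cF_t$ be generated by everything that happens before round $t$, so that $\E_t=\E[\,\cdot\mid\cF_t]$. The player selects an $\cF_t$-measurable distribution $p(t)$ from its past observations. Given $\cF_t$, the arm $I(t)$ has law $p(t)$ and is independent of the losses generated in round $t$. The player does not know $T$.

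\paragraph{Stochastic environment}
The vectors $\ell(t)$ are i.i.d.\ from a distribution $\cD$ on $[0,1]^K$, with coordinate means $\mu_i$ and variances $\sigma_i^2$. We assume that $i^*$ is the only minimizer of $\mu_i$, and put $\Delta_i=\mu_i-\mu_{i^*}$ and $\rho_{i^*}=0$.

\paragraph{Adversarial environment}
The conditional law of $\ell(t)$ given $\cF_t$ is arbitrary.

\paragraph{Stochastic environment with adversarial corruption}
A vector $\ell'(t)\sim\cD$ is drawn independently of $\cF_t$. An adversary who sees it and the history replaces it by $\ell(t)\in[0,1]^K$. The corruption level is $C=\E\sum_t\|\ell(t)-\ell'(t)\|_\infty$. Means, variances and gaps refer to $\cD$, whereas regret refers to $\ell(t)$, as in \citet{ith22}.

\section{Proposed Algorithm}\label{sec:alg}
Set $b=3/2$ and $\delta=\epsilon/8$. For each arm the algorithm keeps a \emph{deficit} $z_i(t)$, a \emph{scale} $B_i(t)$ and a \emph{prediction} $m_i(t)$. It also keeps one global variable $S(t)$. Initially
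\[
z_i(1)=B_i(1)=S(1)=K,\qquad m_i(1)=1/2 .
\]
We write $G(t)=\delta^2S(t)^2/K$. From now on, a symbol without a time argument refers to round $t$.

\paragraph{Choosing an arm}
For $\nu<\min_i(z_i+m_i)$, define
\begin{gather*}
x_i=z_i+m_i-\nu,\qquad \beta_i=\max\{B_i,\,bx_i\},\qquad w_i=\frac{\beta_i}{x_i^2},\\
W=\sum_iw_i,\qquad p_i=\frac{w_i}W,\qquad a=\ip pm-\nu .
\end{gather*}
The function $\max\{W-1,-a\}$ is continuous in $\nu$. It tends to $-1$ as $\nu\to-\infty$ and to $+\infty$ at the right endpoint. Fix $\nu$ to be its smallest root, and draw $I\sim p$. The analysis uses only the resulting relations
\begin{equation}\label{eq:root}
W\le1,\qquad a\ge0,\qquad Wa=a,
\end{equation}
so any other root, such as one located by bisection, works as well.

\paragraph{Updating}
After observing $\ell_I$, compute
\[
e=\ell_I-m_I,\quad d_i=\frac{\one[I=i]}{p_i}-1,\quad v_i=p_id_i^2e^2,\quad
\omega=\sum_i\frac{p_id_i^2}{x_i},\quad s=\omega e^2=\sum_i\frac{v_i}{x_i},
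\]
and set
\begin{align*}
z_i(t+1)&=x_i+d_ie, & S(t+1)&=S+s,\\
B_i(t+1)&=\beta_i+v_i+G(t+1)-G, & m_i(t+1)&=m_i+\one[I=i]\,\omega e/4 .
\end{align*}

In terms of the unbiased estimator $\hat\ell_i=m_i+\one[I=i]e/p_i$, the first rule reads $z_i(t+1)-z_i=\hat\ell_i-\ip p{\hat\ell}+a$. Hence, with $g_i=\ell_i-\ip p\ell$,
\begin{equation}\label{eq:drift}
\E_t[z_i(t+1)-z_i]=a+\E_tg_i .
\end{equation}
Thus $z_i$ estimates how far arm $i$ trails the player, plus an offset that grows by $a$ in each round. The scale $B_i$ collects the noise $v_i$ of this estimate and a part $G$ shared by all arms. We call $s$ the \emph{stability term}.

\section{Regret Analysis for the Proposed Algorithm}

\subsection{Overview of the analysis}
The deficits stay positive, so the regret is at most the total offset. A potential argument bounds the offset by about $2\sum_ts$, plus $O(K\log T)$. The conditional mean of $s$ is essentially $\sum_i(\ell_i-m_i)^2/x_i$.

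Two facts control this sum. First, the shared scale gives $\sum_i1/x_i=O(K/S)$, which already yields the rate $\sqrt{KQ_\infty}$. Second, $g_i/x_i$ is essentially the drift of $\log z_i$, so $\E\sum_tg_i/x_i=O(\log T)$ for each arm. Any part of a squared error that is proportional to the excess loss $g_i$ therefore costs only an \emph{additive} logarithm. This gives \eqref{eq:adv}.

In a stochastic environment $g_i$ has mean close to $\Delta_i$, and the second fact gives $\E\sum_t\sigma_i^2/x_i\lesssim\frac32\rho_i\log T$. Corruption perturbs the drift, with total weight $\sum_i\rho_i/x_i$. We start the argument for each arm only once this weight is small, and show that the earlier rounds cost no logarithm.

\subsection{Analysis of the potentials}
All lemmas are proved in Appendix~\ref{app:proofs}. We use the notation
\begin{gather*}
u_i=\frac{d_ie}{x_i},\qquad s_i=\frac{v_i}{x_i},\qquad q_i=\frac{v_i}{\beta_i},\qquad \zeta_i=\frac{q_ix_i}{\beta_i},\\
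A=\E\sum_{t=1}^Ta,\qquad \Lambda_i=\E\log\frac{B_i(T+1)}K,\qquad \gamma=\log\frac{2T}K,
\end{gather*}
and $\|u\|$ is the Euclidean norm. A \emph{starting time} is a random $\tau\in[T+1]$ with $\{\tau\le t\}\in\cF_t$ for all $t$. Sums over $t\ge\tau$ end at $T$. The ``first round'' with a property is $T+1$ if no round has it.

\begin{lemma}\label{lem:basic}
In every round, $z_i>0$, $m_i\in[0,1]$, and the following hold.
\begin{enumerate}
\item[(a)] $p_ix_i^2\ge\beta_i\ge\max\{x_i,G\}$, \ $v_i\le x_i$, \ and \ $\beta_i(t+1)\ge B_i(t+1)\ge\beta_i+v_i$.
\item[(b)] $|u_i|\le\min\{\frac23,\frac{x_i}{\beta_i}\}$, \ $s_i|u_i|\le u_i^2\le\min\{q_i,\frac23s_i\}$, \ $s\le\omega\le\frac43$, \ and \ $\omega^2e^2\le2\|u\|^2$.
\item[(c)] $\sum_i\frac1{x_i}\le\frac K{\delta S}$, \ $\sum_i\frac1{z_i}\le\min\{2,\frac{5K}{\delta S}\}$, \ and \ $z_i\le2x_i$.
\item[(d)] For every $\cF_t$-measurable $h\in[0,1]^K$,
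\[
\E_t[p_id_i^2(\ell_I-h_I)^2]=(1-p_i)^2\,\E_t(\ell_i-h_i)^2+p_i\sum_{j\ne i}p_j\,\E_t(\ell_j-h_j)^2 .
\]
The coefficients on the right sum to $1-p_i$. In particular, $\E_tv_i\le1$.
\end{enumerate}
\end{lemma}

Part (a) gives $\zeta_i\le q_i\le1$ and $q_i\le2\log(1+q_i)\le2\log(B_i(t+1)/B_i)$. Let $\tau(y)$ be the first round with $S\ge y$. Since $S(1)\ge2$ and $s\le4/3$, we have
\begin{equation}\label{eq:simple}
\E\sum_{t=1}^Tq_i\le2\Lambda_i,\qquad\qquad\sum_{t<\tau(y)}s\le y\quad(y>0).
\end{equation}

\begin{lemma}\label{lem:pot}
In every environment, $R(T)\le K+A$ and
\[
A\le K+\frac32\sum_i\Lambda_i+(2+\epsilon)\,\E\sum_{t=1}^Ts+6\,\E\sum_{t=1}^T\|u\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:apriori}
In every environment, $A=O(\sqrt{KT})$ and $\Lambda_i\le\log(T/K)+O(1)$. Moreover, $\E z_i(\tau)=O(T)$ for every starting time $\tau$.
\end{lemma}

The next lemma contains the logarithmic drift inequalities.

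\begin{lemma}\label{lem:log}
For every starting time $\tau$ and every arm $i$,
\begin{align}
\E\sum_{t\ge\tau}\frac{g_i}{x_i}&\le\frac32\log T+O(1)+2\,\E\sum_{t\ge\tau}\zeta_i,\label{eq:log1}\\
\E\sum_{t\ge\tau}\zeta_i&\le12+6\,\E\sum_{t\ge\tau}\frac{a+g_i}{\beta_i}.\label{eq:log2}
\end{align}
Furthermore,
\begin{equation}\label{eq:log3}
\E\sum_{t\ge\tau}\sum_i\frac{g_i}{x_i}\le O(K\gamma),\qquad
-\E\sum_{t\ge\tau}\sum_i\frac{a+g_i}{z_i}\le O(K\gamma).
\end{equation}
\end{lemma}

Finally, the predictions compete with any fixed vector under the weights $\omega$.

\begin{lemma}\label{lem:pred}
For every $m^*\in[0,1]^K$ and every starting time $\tau$,
\[
\sum_{t\ge\tau}s\le\sum_{t\ge\tau}\omega(\ell_I-m_I^*)^2+4K+\frac12\sum_{t\ge\tau}\|u\|^2 .
\]
\end{lemma}

\subsection{Stochastic setting (with adversarial corruption)}
Define
\[
\chi=\E_t\|\ell-\ell'\|_\infty,\qquad r=\sum_ip_i\Delta_i,\qquad
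\bar v_i=(1-p_i)^2\sigma_i^2+p_i\sum_{j\ne i}p_j\sigma_j^2 .
\]
For $h_j\in[0,1]$, replacing $\ell_j$ by $\ell_j'$ changes $(\ell_j-h_j)^2$ by at most $2|\ell_j-\ell'_j|$. Also $\E_t(\ell'_j-m_j)^2\ge\sigma_j^2$. Lemma~\ref{lem:basic}(d) and the definition of $g_i$ therefore give
\begin{equation}\label{eq:moments}
\E_tv_i\ge\bar v_i-2\chi,\qquad
\E_t[p_id_i^2(\ell_I-\mu_I)^2]\le\bar v_i+2\chi,\qquad
|\E_tg_i-\Delta_i+r|\le2\chi .
\end{equation}

Fix a number $\theta\in(0,1]$, which is used only in the analysis, and put
\[
\cE=\frac H\theta+\theta(A+C),\qquad\tau_0=\tau\Big(\frac H{\delta\theta}\Big),\qquad
\bar Y_i=\E\sum_{t\ge\tau_0}\frac{\bar v_i}{x_i}.
\]
The last inequality in \eqref{eq:moments}, for $i=i^*$, shows that $\E\sum_tr\le R(T)+2C\le K+A+2C$. Since $H\ge K$, it follows that
\begin{equation}\label{eq:budget}
\theta\,\E\sum_{t=1}^T(a+r+\chi)=O(\cE).
\end{equation}
In every round $t\ge\tau_0$, Lemma~\ref{lem:basic}(c) and the definition of $G$ give
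\begin{equation}\label{eq:after}
\sum_i\frac1{x_i}\le\theta,\qquad G\ge\frac{H^2}{K\theta^2}\ge\frac H{\theta^2}.
\end{equation}

The following lemma selects the round from which each arm's logarithmic drift is used. Below, $\cE_1,\dots,\cE_K$ denote nonnegative numbers with $\sum_i\cE_i=O(\cE)$. They may differ from one formula to the next.

\begin{lemma}\label{lem:act}
There are starting times $\tau_i\ge\tau_0$, with $\tau_i=T+1$ whenever $\rho_i=0$, such that
\[
\sum_{i:\tau_i\le t}\frac{\rho_i}{x_i}\le2\theta\quad\text{for all }t\in[T],
\qquad\qquad
\bar Y_i\le\E\sum_{t\ge\tau_i}\frac{\sigma_i^2}{x_i}+\cE_i\quad\text{for all }i .
\]
\end{lemma}

Applying Lemma~\ref{lem:log} from round $\tau_i$ then yields the following bound.

\begin{lemma}\label{lem:Ybar}
For every arm, $\bar Y_i\le\big(\frac32\rho_i+O(\min\{1,\rho_i\})\big)\log T+\cE_i$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:sto}]
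It remains to account for the error of the predictions. Let $M=\sum_i\min\{1,\rho_i\}$ and
\[
Y_i=\E\sum_{t\ge\tau_0}s_i,\qquad Z=\E\sum_{t\ge\tau_0}\|u\|^2,\qquad
X_i=Y_i-\bar Y_i+2\,\E\sum_{t\ge\tau_0}\frac\chi{x_i}.
\]
Then $Y_i\le\bar Y_i+X_i$, and $X_i\ge0$ by \eqref{eq:moments}. Lemma~\ref{lem:pred} with $m^*=\mu$, together with \eqref{eq:moments} and \eqref{eq:after}, gives
\begin{equation}\label{eq:X}
\sum_iX_i\le Z/2+4K+4\theta C .
\end{equation}
To bound $Z$, use $u_i^2\le q_i$ when $\rho_i>1$ and $u_i^2\le\frac23s_i$ otherwise. By \eqref{eq:simple}, \eqref{eq:X} and Lemmas~\ref{lem:apriori} and~\ref{lem:Ybar},
\[
Z\le\sum_{i:\rho_i>1}2\Lambda_i+\frac23\sum_{i:\rho_i\le1}(\bar Y_i+X_i)\le O(M\log T+\cE)+\frac Z3 .
\]
Hence $Z=O(M\log T+\cE)$, and so $\sum_iY_i\le\frac32\sum_i\rho_i\log T+O(M\log T+\cE)$.

By \eqref{eq:simple}, the rounds before $\tau_0$ add $O(H/\theta)$ to $\sum_ts$ and to $\sum_t\|u\|^2$. Lemmas~\ref{lem:pot} and~\ref{lem:apriori} now give
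\[
A\le\Big(1+\frac\epsilon2\Big)\Big(\frac{3K}2+3\sum_i\rho_i\Big)\log T+O(M\log T)+O\Big(\frac H\theta+\theta(A+C)\Big).
\]
The number $A$ does not depend on $\theta$, so we may take $\theta=\sqrt{H/(H+A+C)}$. The last term is then $O(\sqrt{H(H+A+C)})\le\frac\epsilon4A+O(H+\sqrt{CH})$. Move $\frac\epsilon4A$ to the left. Since $(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$ and $R(T)\le K+A$, we obtain \eqref{eq:sto}.
\end{proof}

\subsection{Adversarial setting}
\begin{proof}[Proof of \eqref{eq:adv}]
We may assume that $R(T)\ge0$. Let $m^*$ attain the minimum in \eqref{eq:Q}, and define
\[
f=\max_i\E_t\big[(\ell_i-m_i^*)^2-\lambda g_i\big].
\]
The difference $g_i-(\ell_i-\ell_{i^\circ})=\ell_{i^\circ}-\ip p\ell$ does not depend on $i$. Therefore
\[
\E\sum_tf=Q(\lambda)+\lambda R(T)\le F:=Q(\lambda)+|\lambda|(K+A).
\]
By definition, $\E_t(\ell_i-m_i^*)^2\le f+\lambda\E_tg_i$ for every $i$. Averaging under $p$ and using $\ip pg=0$ gives $0\le\sum_jp_j\E_t(\ell_j-m_j^*)^2\le f$. Lemma~\ref{lem:basic}(d) thus yields
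\begin{equation}\label{eq:advstep}
\E_t\big[\omega(\ell_I-m_I^*)^2\big]\le\sum_i\frac{2f+\lambda\E_tg_i}{x_i},
\end{equation}
and every numerator is nonnegative.

Fix $y>0$, sum over $t\ge\tau(y)$, and take expectations. If $\lambda\ge0$, then Lemma~\ref{lem:basic}(c) and the first part of \eqref{eq:log3} bound the result by $O(KF/y+\lambda K\gamma)$. If $\lambda<0$, we use $1/x_i\le2/z_i$ to bound the right side of \eqref{eq:advstep} by
\[
2\sum_i\frac{2f+|\lambda|a}{z_i}-2|\lambda|\sum_i\frac{a+\E_tg_i}{z_i}.
\]
Lemma~\ref{lem:basic}(c) and the second part of \eqref{eq:log3} then give $O(KF/y+|\lambda|K\gamma)$.

In Lemma~\ref{lem:pred}, the last sum can be absorbed into the left side because $\frac12\|u\|^2\le s/3$. Combining this with \eqref{eq:simple} and Lemmas~\ref{lem:pot} and~\ref{lem:apriori}, we obtain
\[
A=O\big(y+KF/y+(1+|\lambda|)K\gamma\big).
\]
The choice $y=K+\sqrt{KF}$ gives $A=O\big(\sqrt{KQ(\lambda)}+\sqrt{K|\lambda|A}+(1+|\lambda|)K\gamma\big)$. The middle term contributes at most $A/2+O(K|\lambda|)$. Rearranging and using $R(T)\le K+A$ proves \eqref{eq:adv}.
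\end{proof}

Taking $\lambda\in\{1,-1,0\}$ gives \eqref{eq:adv3}, and $R(T)=O(\sqrt{KT})$ follows from Lemmas~\ref{lem:pot} and~\ref{lem:apriori}. This completes the proof of Theorem~\ref{thm:main}.

\section{Regret Lower Bounds}\label{sec:lower}
The following statements show which parts of Theorem~\ref{thm:main} cannot be improved. They use standard constructions. Part (a) is known \citep{auer02,gl16}, part (b) adds a variance parameter to the construction of \citet{ito21b}, and parts (c) and (d) use the change of measure of \citet{lr85}. Proofs are given in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Consider any algorithm, possibly one that knows $T$.
\begin{enumerate}
\item[(a)] Let $n$ be an integer with $K\le n\le T$. For each of $L^*$, $T-L^*$ and $Q_\infty$, there is an environment in which that quantity is at most $n$ and $R(T)\ge\sqrt{Kn}/20$.
\item[(b)] Let $\Delta\in(0,\frac14]$, $\sigma\in[0,\frac14]$, $H_0=K(\sigma^2/\Delta+1)$ and $4H_0\le C\le\Delta T$. There is a corrupted stochastic environment with all gaps $\Delta$, all variances $\sigma^2$ and corruption level at most $C$, in which $R(T)=\Omega(\sqrt{CH_0})$. In this environment $H=\Theta(H_0)$.
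\item[(c)] Fix $K$, and suppose that $R(T)=O(\sqrt T)$ in every stochastic environment. For the constant loss vector $(\frac12,1,\dots,1)$, which has $Q_\infty=0$, we have $\liminf_TR(T)/\log T\ge(K-1)/(4\log4)$.
\item[(d)] For $K=2$, there is no constant $c$ such that, for all $T$ and all stochastic environments,
\[
R(T)\le c\sqrt{\E\textstyle\sum_t(\ell_{I(t)}(t)-\frac12)^2}+c\log T .
\]
\end{enumerate}
\end{proposition}

\citet{ith22} prove the inequality in (d) with an extra factor $\sqrt{\log T}$ in the first term, and with any fixed vector in place of $\frac12$. Part (d) shows that \eqref{eq:adv3} cannot be reached by removing the logarithm from that inequality.

\section{Conclusion}
One algorithm attains the minimax rates in $L^*$, $T-L^*$ and $Q_\infty$, a gap-variance-dependent stochastic bound, and a variance-dependent corruption term that does not grow with $T$. Our stochastic bound still requires a unique optimal arm, and its leading coefficient $3(1+\epsilon)$ exceeds the value $2$ in the lower bound discussed by \citet{ith22}. The last term of $H$ arises because the noise of the played arm enters every deficit. We do not know whether it can be reduced to $\sigma_{i^*}^2/\min_{i\ne i^*}\Delta_i$ while the other guarantees are kept.

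\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
We argue by induction on $t$. Since $W\le1$, we have $p_i\ge\beta_i/x_i^2\ge b/x_i$. The inequality $B_i\ge G$ holds initially and is preserved by the update. Next, $p_id_i=\one[I=i]-p_i$, so
\[
p_i|d_i|\le1,\qquad\sum_i(p_id_i)^2\le2 .
\]
As $|e|\le1$, this gives $v_i\le1/p_i\le x_i$. The rest of (a) follows from the definitions.

For (b), we have $|u_i|\le1/(p_ix_i)\le\min\{1/b,x_i/\beta_i\}$. The other claims follow from the identities
\[
u_i^2=\frac{v_i}{p_ix_i^2}=\frac{s_i}{p_ix_i},\quad
s_i|u_i|=p_i|d_ie|u_i^2,\quad
\omega=\sum_i\frac{(p_id_i)^2}{p_ix_i},\quad
\omega|e|=\sum_ip_i|d_i||u_i|,
\]
with Cauchy--Schwarz applied to the last one. In particular,
\begin{equation}\label{eq:zrange}
z_i(t+1)=x_i(1+u_i)\in[x_i/3,\,5x_i/3],
\end{equation}
and $m_I(t+1)$ is a convex combination of $m_I$ and $\ell_I$. This completes the induction.

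For (c), the inequality $\sum_i\beta_i/x_i^2\le1$ gives both $\sum_i1/x_i\le1/b$ and
\[
\sum_i\frac1{x_i}\le\Big(\sum_i\frac1{\beta_i}\Big)^{1/2}\le\sqrt{\frac KG}=\frac K{\delta S}.
\]
The bound on $\sum_i1/z_i$ is immediate for $t=1$. For $2\le t\le T+1$ it follows from these two bounds in round $t-1$, from \eqref{eq:zrange}, and from $S(t)\le\frac53S(t-1)$. Also $x_i-z_i=m_i-\ip pm+a\ge-1$ and $x_i\ge1$, so $z_i\le2x_i$. Part (d) follows by summing over the possible values of $I$. \qed

\medskip
All expectations in the analysis are finite. Indeed, if $a>0$ then $W=1$, so some arm has $w_i\ge1/K$. For this arm, $a\le x_i+1\le\max\{\sqrt{KB_i},bK\}+1$. By induction, $a$, $x_i$, $z_i$ and $B_i$ are bounded for each fixed $T$.

\subsection{Proof of Lemma~\ref{lem:pot}}
Summing \eqref{eq:drift} for $i=i^\circ$ gives $0\le\E z_{i^\circ}(T+1)=K+A-R(T)$.

Let $\phi(z,B)=B/z-b\log B$ and $\Phi(t)=\sum_i\phi(z_i(t),B_i(t))$. We split each round into two steps.

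\paragraph{Before the observation}
We claim that $\phi(x_i,\beta_i)-\phi(z_i,B_i)\le w_i(z_i-x_i)$. If $\beta_i=B_i$, this is convexity in the first argument. Otherwise $\beta_i=bx_i$ and $w_i=b/x_i$. Since $\phi(z_i,\cdot)$ is minimized at $bz_i$, the difference is then at most $b\log(z_i/x_i)\le b(z_i-x_i)/x_i$, which proves the claim. Summing over arms and using \eqref{eq:root},
\begin{equation}\label{eq:step1}
\sum_i\phi(x_i,\beta_i)-\Phi(t)\le\sum_iw_i(\nu-m_i)=-Wa=-a .
\end{equation}

\paragraph{After the observation}
We use $\frac1{1+u}=1-u+\frac{u^2}{1+u}$, $\beta_iu_i^2/x_i\le s_i$ and $B_i(t+1)\ge\beta_i$ to get
\[
\phi(z_i(t+1),B_i(t+1))-\phi(x_i,\beta_i)\le-w_id_ie+\frac{2s_i}{1+u_i}+\frac{G(t+1)-G}{x_i(1+u_i)}.
\]
The first terms sum to zero, because $\sum_ip_id_i=0$. By Lemma~\ref{lem:basic}(b), the second term is at most $2s_i(1+3|u_i|)\le2s_i+6u_i^2$. By Lemma~\ref{lem:basic}(c) and $s/S\le2/3$, the third terms sum to at most
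\[
3\cdot\frac{\delta^2(2Ss+s^2)}K\cdot\frac K{\delta S}\le8\delta s=\epsilon s .
\]

Adding \eqref{eq:step1} gives $a\le\Phi(t)-\Phi(t+1)+(2+\epsilon)s+6\|u\|^2$. Now sum over $t$, and use $\Phi(1)=K-bK\log K$ and $\Phi(T+1)\ge-b\sum_i\log B_i(T+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:apriori}}
By Lemma~\ref{lem:basic}(c,d), $\E_ts\le K/(\delta y)$ for $t\ge\tau(y)$. With \eqref{eq:simple} and $y=\sqrt{KT}$, this gives $\E S(T+1)=O(\sqrt{KT})$. Hence $\E\sqrt{G(T+1)}=O(\sqrt T)$.

Let $N=K+T+A$. By \eqref{eq:drift} and $a\ge0$, every starting time satisfies $\E z_i(\tau)\le N$. Put $z_i^{\max}=\max_{t\le T+1}z_i(t)$. Taking for $\tau$ the first round with $z_i\ge y$ shows that $\Pr[z_i^{\max}\ge y]\le N/y$. Integrating this tail gives $\E\sqrt{z_i^{\max}}\le2\sqrt N$.

Induction on the update rule gives
\[
B_i(T+1)\le K+b\max_{t\le T}x_i(t)+\sum_tv_i+G(T+1).
\]
Here $\max_tx_i(t)\le3z_i^{\max}$ by \eqref{eq:zrange}, and $\E\sum_tv_i\le T$. Therefore $\E\sqrt{B_i(T+1)}=O(\sqrt N)$, and Jensen's inequality gives $\Lambda_i\le\log(N/K)+O(1)$.

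Lemma~\ref{lem:pot} and $\|u\|^2\le s$ now imply $A=O(\sqrt{KT}+K\log(N/K))=O(\sqrt{KN})$. Thus $N\le2T+O(\sqrt{KN})$, so $N=O(T)$. All three claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:log}}
We have $\log(x_i/z_i)\ge(x_i-z_i)/x_i$. For $u\ge-2/3$ we also have $\log(1+u)\ge u-u^2/2-|u|^3$. Adding these inequalities, with $u=u_i$, gives
\[
\frac{z_i(t+1)-z_i}{x_i}\le\log\frac{z_i(t+1)}{z_i}+\frac{u_i^2}2+|u_i|^3 .
\]
By Lemma~\ref{lem:basic}(a,b), both $|u_i|^3$ and $q_i^2$ are at most $\zeta_i$. Moreover,
\[
u_i^2\le q_i\le\log(1+q_i)+\frac{q_i^2}2\le\log\frac{B_i(t+1)}{B_i}+\frac{\zeta_i}2 .
\]
Sum over $t\ge\tau$, and use \eqref{eq:drift} and $a\ge0$:
\begin{equation}\label{eq:lograw}
\E\sum_{t\ge\tau}\frac{g_i}{x_i}\le\E\log\frac{z_i(T+1)}{z_i(\tau)}+\frac{\Lambda_i}2+2\,\E\sum_{t\ge\tau}\zeta_i .
\end{equation}
Lemma~\ref{lem:basic}(c) gives $z_i(\tau)\ge1/2$, so \eqref{eq:log1} follows from Lemma~\ref{lem:apriori} and Jensen's inequality.

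For \eqref{eq:log2}, use $B_i\le\beta_i$, $B_i(t+1)\ge\beta_i+v_i$, $v_i\le\beta_i$ and \eqref{eq:zrange}:
\[
\frac{z_i(t+1)}{B_i(t+1)}-\frac{z_i}{B_i}
\le\frac{z_i(t+1)-z_i}{\beta_i}-\frac{z_i(t+1)v_i}{\beta_i(\beta_i+v_i)}
\le\frac{z_i(t+1)-z_i}{\beta_i}-\frac{\zeta_i}6 .
\]
The ratio $z_i/B_i$ always lies in $[0,2]$, by its initial value, \eqref{eq:zrange} and $B_i(t+1)\ge x_i$. Summing over $t\ge\tau$ and applying \eqref{eq:drift} gives \eqref{eq:log2}.

For any two starting times $\tau$ and $\tau'$, Lemmas~\ref{lem:apriori} and~\ref{lem:basic}(c) give
\begin{equation}\label{eq:logsum}
\sum_i\E\log\frac{z_i(\tau')}{z_i(\tau)}\le\sum_i\log\frac{\E z_i(\tau')}K+\E\sum_i\frac K{z_i(\tau)}\le O(K\gamma).
\end{equation}
The first part of \eqref{eq:log3} follows by summing \eqref{eq:lograw} over $i$, since $\E\sum_t\zeta_i\le2\Lambda_i=O(\gamma)$. For the second part, sum the inequality $-(z_i(t+1)-z_i)/z_i\le\log(z_i/z_i(t+1))$ over $i$ and $t\ge\tau$, and apply \eqref{eq:drift} and \eqref{eq:logsum}. \qed

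\subsection{Proof of Lemma~\ref{lem:pred}}
Put $e^*=\ell_I-m_I^*$, so that $m_I-m_I^*=e^*-e$. Using $2e(e^*-e)\le(e^*)^2-e^2$ and Lemma~\ref{lem:basic}(b),
\[
4\|m(t+1)-m^*\|^2-4\|m-m^*\|^2=2\omega e(e^*-e)+\frac{\omega^2e^2}4\le\omega(e^*)^2-s+\frac{\|u\|^2}2 .
\]
The sum of the left side over $t\ge\tau$ is at least $-4K$. \qed

\subsection{Proof of Lemma~\ref{lem:act}}
We first fix thresholds $\kappa_i$. If the first entry attains the minimum in \eqref{eq:H} (Case~1), let $\kappa_i=\rho_i/\theta$. Otherwise (Case~2), let $\kappa_i=\sigma_{\max}^2/(\theta\Delta_i)$ for $i\ne i^*$, and $\kappa_{i^*}=\max_{i\ne i^*}\kappa_i$. In both cases
\[
\kappa_i\ge\rho_i/\theta,\qquad\sum_i\kappa_i\le2H/\theta .
\]
Call arm $i$ \emph{mature} in round $t$ if $\beta_i\ge\kappa_i^2$. A mature arm stays mature and has $x_i\ge\sqrt{\beta_i}\ge\kappa_i$. Only rounds $t\ge\tau_0$ are considered in this proof.

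\paragraph{Step 1: rounds before maturity}
Since $v_i\le\beta_i$, we have $v_i/x_i\le v_i/\sqrt{\beta_i}\le3(\sqrt{\beta_i+v_i}-\sqrt{\beta_i})$. Over the rounds in which arm $i$ is not mature, these terms sum to at most $3\sqrt2\,\kappa_i$, because $\beta_i(t+1)\ge\beta_i+v_i$. By \eqref{eq:moments} and \eqref{eq:after}, such rounds contribute at most $3\sqrt2\sum_i\kappa_i+2\theta C=O(\cE)$ to $\sum_i\bar Y_i$.

\paragraph{Step 2: cross terms and the optimal arm}
Let $\bar v_i^\times=p_i\sum_{j\ne i}p_j\sigma_j^2$ for $i\ne i^*$, and $\bar v^\times_{i^*}=\bar v_{i^*}$. We claim that
\begin{equation}\label{eq:cross}
\sum_{i\text{ mature}}\frac{\bar v_i^\times}{x_i}\le2\theta r .
\end{equation}
In Case~1, write $\bar\rho=\max_{j\ne i^*}(\sigma_j^2+\sigma_{i^*}^2)/\Delta_j$. Then
\[
\sum_i\bar v_i^\times=(1-p_{i^*})^2\sigma_{i^*}^2+\sum_jp_j(1-p_j)\sigma_j^2
\le\sum_{j\ne i^*}p_j(\sigma_{i^*}^2+\sigma_j^2)\le\bar\rho\,r,
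\]
while $x_i\ge\sqrt G\ge H/(\theta\sqrt K)\ge\bar\rho/\theta$ by \eqref{eq:after}. In Case~2, we have $\bar v_i^\times\le\sigma_{\max}^2p_i=\theta\kappa_i\Delta_ip_i$ for $i\ne i^*$, and $\bar v_{i^*}^\times\le\sigma_{\max}^2(1-p_{i^*})\le\theta\kappa_{i^*}r$. This proves \eqref{eq:cross} in both cases. By \eqref{eq:budget}, these terms contribute $O(\cE)$.

After Steps 1 and 2, only arms with $\rho_i>0$ have terms left. Each such arm contributes at most $\sigma_i^2/x_i$ in every round in which it is mature.

\paragraph{Step 3: choice of the starting times}
Label the arms with $\rho_i>0$ as $1,\dots,n$ in order of nonincreasing gap, and put $U_i=\sum_{j\le i}\sigma_j^2/\Delta_j^2$. For $k\in\mathbb Z$, let \emph{block} $k$ be $\{i\le n:2^k\le U_i<2^{k+1}\}$. We consider only nonempty blocks, and write $\Delta^{(k)}$ for the largest gap in block $k$.

The following dyadic estimate is the one that underlies Stechkin's inequality. The step function equal to $\Delta_i$ on $(U_{i-1},U_i]$ is nonincreasing and has integral $\sum_i\rho_i$. It is at least $\Delta^{(k)}$ on $(2^{k-1},2^k]$. Hence
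\begin{equation}\label{eq:dyadic}
\sum_k2^k\Delta^{(k)}\le2\sum_i\rho_i\le2H .
\end{equation}

Define
\[
J_k=\{i\le n:U_i<2^{k+1}\},\qquad\tilde\beta_i=\beta_i+2\kappa_i^2,\qquad
\alpha_i=\frac{\rho_i^2}{\tilde\beta_i}\le\frac{\theta^2}2,\qquad\Gamma_k=\sum_{i\in J_k}\alpha_i .
\]
The process $\Gamma_k$ is nonincreasing in $t$. A mature arm has $\tilde\beta_i\le3\beta_i$. Cauchy--Schwarz and $\sum_i\beta_i/x_i^2\le1$ therefore give
\begin{equation}\label{eq:Gamma}
\sum_{i\in J_k\text{ mature}}\frac{\rho_i}{x_i}\le\sqrt{3\Gamma_k}.
\end{equation}
Let $\tau^{(k)}$ be the first round $t\ge\tau_0$ with $\Gamma_k\le\theta^2$. For $i$ in block $k$, let $\tau_i$ be the first round $t\ge\tau^{(k)}$ in which $i$ is mature.

In any round $t$, apply \eqref{eq:Gamma} with the largest $k$ whose block contains an arm with $\tau_i\le t$. All arms with $\tau_i\le t$ are mature members of $J_k$, and $\Gamma_k\le\theta^2$. This proves the first claim of the lemma.

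\paragraph{Step 4: cost of waiting}
By \eqref{eq:Gamma}, mature arms in rounds $t<\tau_i$ contribute at most
\begin{equation}\label{eq:wait}
\sum_k\Delta^{(k)}\,\E\sum_{\tau_0\le t<\tau^{(k)}}\sqrt{3\Gamma_k}.
\end{equation}
Fix $k$ and a round with $\tau_0\le t<\tau^{(k)}$. Write $\Gamma=\Gamma_k>\theta^2$ and $\Gamma'=\sum_{i\in J_k}\rho_i^2/(\tilde\beta_i+v_i)$. Since $v_i\le\tilde\beta_i$, convexity of $y\mapsto y^{-1/2}$ gives
\begin{equation}\label{eq:clock}
\frac1{\sqrt{\Gamma'}}-\frac1{\sqrt\Gamma}\ge\frac{\Gamma-\Gamma'}{2\Gamma^{3/2}}
\ge\frac1{4\Gamma^{3/2}}\sum_{i\in J_k}\frac{\alpha_iv_i}{\tilde\beta_i}.
\end{equation}
We have $\Gamma_k(t+1)\le\Gamma'$ and $\Gamma'\ge\Gamma/2>\theta^2/2$. By telescoping, the sum of the left side over these rounds is at most $\sqrt2/\theta$.

At most one arm has $p_i>1/2$, and every $\alpha_i$ is at most $\theta^2/2<\Gamma/2$. So the set $J'=\{i\in J_k:p_i\le1/2\}$ satisfies $\sum_{i\in J'}\alpha_i\ge\Gamma/2$. Note that $\alpha_i\sigma_i^2/\tilde\beta_i=\alpha_i^2/(\sigma_i^2/\Delta_i^2)$. By \eqref{eq:moments}, \eqref{eq:after} and Cauchy--Schwarz,
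\[
\E_t\sum_{i\in J_k}\frac{\alpha_iv_i}{\tilde\beta_i}
\ge\frac14\sum_{i\in J'}\frac{\alpha_i^2}{\sigma_i^2/\Delta_i^2}-\frac{2\chi\Gamma}G
\ge\frac{(\Gamma/2)^2}{4\cdot2^{k+1}}-\frac{2\chi\Gamma\theta^2}H .
\]
The right side of \eqref{eq:clock} therefore has conditional mean at least $2^{-k-7}\sqrt\Gamma-\theta\chi/(2H)$. Summing over rounds,
\[
\E\sum_{\tau_0\le t<\tau^{(k)}}\sqrt{\Gamma_k}\le2^{k+7}\Big(\frac{\sqrt2}\theta+\frac{\theta C}{2H}\Big).
\]
By \eqref{eq:dyadic}, the quantity \eqref{eq:wait} is $O(H/\theta+\theta C)=O(\cE)$.

The second claim follows by letting $\cE_i$ be the part of $\bar Y_i$ treated in Steps 1, 2 and~4. \qed

\subsection{Proof of Lemma~\ref{lem:Ybar}}
For $\rho_i=0$ the claim is contained in Lemma~\ref{lem:act}, so let $\rho_i>0$. Put
\[
D_i=\E\sum_{t\ge\tau_i}(a+r+\chi)\frac{\rho_i}{x_i}.
\]
Lemma~\ref{lem:act} and \eqref{eq:budget} give $\sum_iD_i=O(\cE)$. By \eqref{eq:moments}, $\sigma_i^2=\rho_i\Delta_i\le\rho_i(\E_tg_i+r+2\chi)$. Hence \eqref{eq:log1} gives
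\begin{equation}\label{eq:post}
\E\sum_{t\ge\tau_i}\frac{\sigma_i^2}{x_i}\le\frac32\rho_i\log T+O(\rho_i)+2D_i+2\rho_i\,\E\sum_{t\ge\tau_i}\zeta_i .
\end{equation}
If $\rho_i\le1$, the last term is at most $4\rho_i\Lambda_i=O(\rho_i\log T)$.

Suppose that $\rho_i>1$. By \eqref{eq:moments} and $p_i\Delta_i\le r$,
\[
\sigma_i^2\le(1-p_i)^2\sigma_i^2+2p_i\sigma_i^2\le\E_tv_i+2\chi+2\rho_ir .
\]
Consequently,
\[
\rho_i(a+\E_tg_i)\le\sigma_i^2+\rho_i(a+2\chi)\le\E_tv_i+4\rho_i(a+r+\chi).
\]
Insert this in \eqref{eq:log2}, and use $\beta_i\ge x_i$ and \eqref{eq:simple}:
\[
\rho_i\,\E\sum_{t\ge\tau_i}\zeta_i\le12\rho_i+12\Lambda_i+24D_i=O(\log T+\rho_i+D_i).
\]

In both cases, the last term of \eqref{eq:post} is $O(\min\{1,\rho_i\}\log T+\rho_i+D_i)$. Since $\sum_i(\rho_i+D_i)=O(\cE)$, the claim follows from Lemma~\ref{lem:act}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
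Let $N_j(n)$ be the number of plays of arm $j$ in the first $n$ rounds. For $n\ge K$, put $\eta=\frac14\sqrt{K/n}$. In instance $j\in[K]$, arm $j$ has Bernoulli$(\frac12-\eta)$ losses and the other arms have Bernoulli$(\frac12)$ losses. In instance $0$, all arms are Bernoulli$(\frac12)$.

The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12-\eta)$ is $-\frac12\log(1-4\eta^2)\le\frac83\eta^2$. The chain rule and Pinsker's inequality give
\[
\E^{(j)}N_j(n)\le\E^{(0)}N_j(n)+n\sqrt{\tfrac43\eta^2\,\E^{(0)}N_j(n)}.
\]
The average of the right side over $j$ is at most $n/K+n/\sqrt{12}\le0.8n$. So, for some $j$, the regret against arm $j$ in the first $n$ rounds is at least $0.2n\eta=\sqrt{Kn}/20$.

\paragraph{Part (a)}
Use this instance for $n$ rounds. Afterwards set all losses to $0$ for $L^*$, to $1$ for $T-L^*$, and to $1/2$ for $Q_\infty$.

\paragraph{Part (b)}
For $j\in[K]$, let $\ell_i'=\frac12+\sigma(2\xi_i-1)-\Delta\one[i=j]$, where the $\xi_i$ are independent Bernoulli$(\frac12)$ variables. The adversary acts only in the first $n$ rounds. Later rounds cannot decrease the expected regret against arm $j$.

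If $\sigma^2<\Delta$, take $n=\lfloor C\rfloor$ and overwrite the losses with those of instance $j$. For some $j$, the regret is at least $\sqrt{Kn}/20=\Omega(\sqrt{CH_0})$.

If $\sigma^2\ge\Delta$, take $n=\lfloor C/(2\Delta)\rfloor\ge K\sigma^2/\Delta^2\ge K$. The adversary removes the shift $-\Delta$ and, when $\xi_j=1$, changes $\xi_j$ to $0$ with probability $2\eta$. The expected corruption per round is at most $\Delta+2\sigma\eta\le2\Delta$. The resulting losses are an affine image of instance $j$ with slope $2\sigma$. For some $j$, the regret is therefore at least $\sigma\sqrt{Kn}/10=\Omega(\sqrt{CH_0})$.

\paragraph{Parts (c) and (d)}
Take two stochastic instances that differ only in arm $i$, which is suboptimal in the first and uniquely optimal in the second. Let $\mathrm{KL}$ be the divergence of its first law from its second. Suppose that the regret is $O(\sqrt T)$ in both. Then the events $\{N_i(T)>T/2\}$ in the first instance and $\{N_i(T)\le T/2\}$ in the second have probability $O(T^{-1/2})$. By the Bretagnolle--Huber inequality, these probabilities sum to at least $\frac12\exp(-\mathrm{KL}\cdot\E N_i(T))$, with the expectation taken in the first instance. Thus
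\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E N_i(T)}{\log T}\ge\frac1{2\,\mathrm{KL}}.
\end{equation}

For (c), replace the constant loss $1$ of arm $i\ge2$ by a Bernoulli$(\frac14)$ loss. Then $\mathrm{KL}=\log4$, and each play of arm $i$ costs $1/2$. Summing \eqref{eq:LR} over these arms proves the claim.

For (d), the stated inequality would imply $R(T)=O(\sqrt T)$ in every stochastic environment. Let arm $1$ have constant loss $\frac12$, and let arm $2$ be Bernoulli$(\frac12+\Delta)$ with $0<\Delta\le\frac14$. The inequality becomes $R(T)\le\frac c2\sqrt{R(T)/\Delta}+c\log T$, so $\limsup_TR(T)/\log T\le c$. The alternative Bernoulli$(\frac12-\Delta)$ has $\mathrm{KL}\le16\Delta^2$, so \eqref{eq:LR} gives $\liminf_TR(T)/\log T\ge1/(32\Delta)$. These bounds contradict each other for small $\Delta$. \qed

\end{document}
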